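# An actuator dichotomy for set-point control of interacting particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many scalar actuators are needed to steer a Cucker–Smale system with potential forces in $\mathbb R^d$ from any bounded state to a prescribed configuration at rest. We assume that the interactions are regular, that the alignment weight is bounded away from zero and converges at infinity, and that the Hessian of the potential, confinement included, has a positive definite limit at infinity. The answer is governed by the decay rate $\omega_*$ of a test particle in the field of the frozen target. At every rate $0<\omega<\omega_*$, a switched feedback stabilizes the target globally with a number of actuators independent of the particle number $N$. Under a nonresonance condition, $d+5$ actuators adapted to the target suffice for open-loop steering at this rate, uniformly for large $N$ and on the mean-field level. At nonnegative rates $\omega>\omega_*$, a weighted quadratic cost that is bounded uniformly in $N$ requires at least $cN$ actuators. On the mean-field level, this cost is then infinite for generic initial states, whichever finitely many actuators are used.

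## 1 Introduction

A large group of particles can rarely be controlled member by member. Usually a few signals are available, and each acts on the group through a fixed force profile, which we call an actuator. We ask how many actuators it takes to bring every particle to its own prescribed position.

Happ, Jacob and Totzeck [1] studied this set-point problem for Cucker–Smale systems [3] with potential forces, using their port-Hamiltonian structure [4]. They proved convergence of the positions when the control operator is surjective. This means $dN$ actuators for $N$ particles, and infinitely many on the mean-field level. Their sequel [2] treats full actuation and control of the center of mass.

Other results on swarms concern consensus, flocks and mills [5, 6, 7], or controllability of a fixed number of particles [8]. The closest finite-rank results are those of Kalise, Moschen and Pavliotis [9, 10] for diffusive McKean–Vlasov equations. There the linearization has compact resolvent, and every decay rate can be achieved locally. Without diffusion this compactness is lost, and a nonconvex potential can trap particles far from their targets.

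We solve the global problem for interactions that are confining at infinity, in the sense of Assumptions 2.3. Freeze the group at its target, displace one particle, and let $\omega_*$ be the slowest resulting decay rate.

- Every rate $0<\omega<\omega_*$ is attained by a switched feedback with a bounded number of actuators (Theorem 4.1).
- Under a nonresonance condition, $d+5$ actuators attain it in open loop, regardless of the number and multiplicity of the unstable modes of the target (Theorem 5.4).
- For nonnegative $\omega>\omega_*$, bounds uniform in $N$ require a number of actuators proportional to $N$, even with arbitrarily large inputs (Theorem 6.2).

In the first two results the actuators depend on the target and the rate, but not on the initial state.

Several ingredients have precedents. The condition $\omega_*>0$ is the analogue of stability under reallocations for aggregation equations, due to Fellner and Raoul [11]. That compact controls cannot move essential spectrum is classical for linear systems [12], and related bounds for linear networks appear in [13]. Our lower bound has to allow large nonlinear excursions. It draws on the category argument of Ball, Marsden and Slemrod [14] and on the entropy arguments of [15, 16]. The detour through a better controllable state is in the spirit of Coron's return method [17]. Large short inputs combined with a topological argument go back to Agrachev and Sarychev [18], and addressing subsystems by their frequencies is standard in ensemble control [19].

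Section 2 introduces the model and the control problem. Section 3 provides two maneuvers, which give the feedback in Section 4 and the $d+5$ actuators in Section 5. The lower bound follows in Section 6, with its main estimate proved in the appendix. Section 7 collects the conclusions and gives examples.

## 2 A control framework with finitely many actuators

### 2.1 Running examples

Let $(\Omega,\mu_0)$ be a probability space of particle labels. Put $E=L^2(\mu_0;\mathbb R^d)$ and $Q=L^\infty(\mu_0;\mathbb R^d)$, with norms $\|\cdot\|$ and $\|\cdot\|_\infty$. We use the same symbols for states $Z=(X,V)$, and write $\overline X$ for the mean of $X$. Under an integral, a prime denotes evaluation at the label being integrated. The system of [1] is

$$\dot X=V,\qquad \dot V=-\Psi(X)V-\nabla\mathbb V(X)+\mathbb Bu,\qquad \mathbb Bu=\sum_{i=1}^m u_ib_i, \tag{1}$$

where

$$\Psi(X)V=\int\psi(X-X')(V-V')\,d\mu_0,\qquad \nabla\mathbb V(X)=\int\nabla\mathcal V(X-X')\,d\mu_0+BX .$$

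The symmetric matrix $B\ge0$ describes attraction to an external agent. We call $b_1,\dots,b_m\in Q$ the *actuators* and admit all inputs $u\in L^1_{\rm loc}([0,\infty);\mathbb R^m)$.

**Example 2.1 (Mean-field level).** The measure $\mu_0$ has no atoms. The target is $\hat Z=(\hat X,0)$, where $\hat X\in Q$ has law $\hat\mu$.

**Example 2.2 ($N$ particles).** The measure $\mu_0$ is uniform on $\{1,\dots,N\}$. The targets $\hat X^N=(\hat x_1^N,\dots,\hat x_N^N)$ approximate that of Example 2.1: their empirical measures converge weakly to $\hat\mu$, and $\max_i\operatorname{dist}(\hat x_i^N,\operatorname{supp}\hat\mu)\to0$. We usually drop the superscript $N$.

A constant is called *uniform* if one value serves for Example 2.1 and for all sufficiently large $N$ in Example 2.2.

### 2.2 Assumptions and control problem

Put $K(z)=B+D^2\mathcal V(z)$ and $P_z(\lambda)=(\lambda^2+\lambda\psi(z))I+K(z)$.

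**Assumptions 2.3.**

- **(A1)** The functions $\psi\in C^1(\mathbb R^d)$ and $\mathcal V\in C^2(\mathbb R^d)$ are even, and $\psi\ge\underline\psi>0$. Moreover, $\psi,\nabla\psi,K$ are bounded and $K$ is uniformly continuous.
- **(A2)** As $|z|\to\infty$, we have $\psi(z)\to\psi_\infty$ and $K(z)\to K_\infty$, where $K_\infty$ is positive definite. We write $P_\infty$ for the limit of $P_z$.
- **(A3)** No $\lambda\in\mathbb C$ is a root of $\det P_z$ for all $z\in\mathbb R^d$.

Assumption (A1) is in force throughout. It makes the vector field in (1) continuously differentiable on $Q^2$ with linear growth, so solutions are unique and global. The nonresonance condition (A3) is needed only for the count $d+5$.

**Control problem 2.4.** Given $\omega\ge0$, find actuators such that every $Z_0\in Q^2$ admits an input with

$$\mathcal J_\omega(Z_0,u):=\int_0^\infty e^{2\omega t}\|Z_t-\hat Z\|^2\,dt<\infty .$$

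In Example 2.2 we require $\mathcal J_\omega\le C(r)$ whenever $\|Z_0-\hat Z\|_\infty\le r$, with $C(r)$ independent of $N$ for large $N$.

**Definition 2.5 (Test particle rate).** Let $a=\psi*\hat\mu$, $A=K*\hat\mu$, and

$$M(x)=\begin{pmatrix}0&I\\-A(x)&-a(x)I\end{pmatrix},\qquad \omega_*=-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}M(x),\ x\in\operatorname{supp}\hat\mu\}.$$

Explicitly,

$$\omega_*=\tfrac12\min_{x\in\operatorname{supp}\hat\mu}\operatorname{Re}\Big(a(x)-\sqrt{a(x)^2-4\lambda_{\min}(A(x))}\Big).$$

Hence $\omega_*>0$ exactly when $A$ is positive definite on $\operatorname{supp}\hat\mu$. In Example 2.2, the expression $M(\hat X)$ is formed with the empirical measure in place of $\hat\mu$. By equicontinuity, these matrix functions converge to $M$ locally uniformly. The number $\omega_*$ always refers to $\hat\mu$.

## 3 Dispersal and transfer

In Sections 3–5, the first $d$ actuators are the constant unit vectors. For invertible $B$, they amount to moving the external agent of [1]. They allow us to translate the target so that it has mean zero, and to impose

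$$\ddot{\overline X}=-2\gamma\dot{\overline X}-\gamma^2\overline X \tag{2}$$

with a fixed $\gamma>\omega$.

Let $Q_0\subset Q$ be the subspace of mean-zero functions, and let $W(z)=\mathcal V(z)+\frac12z\cdot Bz$. The centered state lies in $Q_0^2$ and solves

$$\dot X=V,\qquad\dot V=-\Psi(X)V-F(X)+f(t),\qquad F(X)=\int\nabla W(X-X')\,d\mu_0, \tag{3}$$

where $f$ is the centered control force. It remains to control (3).

The first maneuver erases the initial state with a single constant force.

**Lemma 3.1 (Dispersal).** *Assume (A2). There are $R_0,\varepsilon_0,c,C>0$, independent of $(\Omega,\mu_0)$, with the following property. Call $X^*\in Q_0$, or its law, dispersed if*

$$\sup_x\mu_0(|X^*-x|\le R_0)<\varepsilon_0 .$$

*If $X^*$ is dispersed and $Z^*=(X^*,0)$, then every solution of (3) with $f=F(X^*)$ satisfies*

$$\|Z_t-Z^*\|_\infty\le Ce^{-ct}\|Z_0-Z^*\|_\infty .$$

*Proof.* The function

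$$\vartheta(z)=\sup_y\Big|\int_0^1\big(K(z+sy)-K_\infty\big)\,ds\Big|$$

is even and bounded. For $|z|>r$, the set $\{s\in[0,1]:|z+sy|\le r\}$ has length at most $2r/(|z|-r)$, whatever $y$ is. Therefore $\vartheta(z)\to0$ as $|z|\to\infty$.

Given $\eta>0$, we can thus choose $R_0,\varepsilon_0$ so that $\int\vartheta(X^*-X^{*\prime})\,d\mu_0\le\eta$ for every dispersed $X^*$. With $Y=X-X^*$, this gives

$$F(X)-F(X^*)=K_\infty Y+\mathcal R,\qquad |\mathcal R|\le\eta|Y|+C\|Y\|,\qquad\|\mathcal R\|\le2\eta\|Y\|,$$

where the last bound is Schur's test. No smallness of $Y$ is required.

Let $\ell=\frac12|V|^2+\frac12Y\cdot K_\infty Y+\varepsilon Y\cdot V$, which is comparable to $|(Y,V)|^2$ for small $\varepsilon$. At each label,

$$\dot\ell=\varepsilon|V|^2-\varepsilon Y\cdot K_\infty Y-(V+\varepsilon Y)\cdot(\Psi(X)V+\mathcal R). \tag{4}$$

For $V\in Q_0$ we have $\langle V,\Psi(X)V\rangle\ge\underline\psi\|V\|^2$ and $\|\Psi(X)V\|\le2\|\psi\|_\infty\|V\|$. Choose first $\varepsilon$ and then $\eta$ small. Integrating (4) over $\Omega$ shows that $\|(Y,V)\|$ decays exponentially.

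Pointwise, $\Psi(X)V=a_tV+O(\|V\|)$ with $\underline\psi\le a_t\le\|\psi\|_\infty$. Hence (4) also gives $\dot\ell\le-c\ell+C\|(Y,V)\|^2$, and Gronwall's inequality finishes the proof. ∎

The second maneuver carries $X^*$ to the target. Define

$$g=\hat X-X^*,\qquad h=\int_0^1\Psi(X^*+sg)g\,ds .$$

The profile $h$ compensates the momentum exchanged through alignment on the way. Fix a smooth nondecreasing $\chi\colon[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Put $\chi_\tau(t)=\chi(t/\tau)$.

**Lemma 3.2 (Transfer).** *For $0<\tau\le1$, let $J_\tau$ be the time-$\tau$ map of (3) under the pulse $f=\ddot\chi_\tau g+\dot\chi_\tau h$. Let*

$$J(X,V)=\Big(X+g,\ V+h-\int_0^1\Psi(X+sg)g\,ds\Big).$$

*Then $\|J_\tau(Z)-J(Z)\|_\infty\le C\tau$, and $J$ is $C^1$ with Lipschitz constant at most $C$. Here $C$ depends only on the interactions and on bounds for $X^*,\hat X,Z$. Moreover,*

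$$J(Z^*)=\hat Z,\qquad DJ(Z^*)(Y,V)=(Y,V+SY) \tag{5}$$

*for a bounded operator $S$ on $Q_0$.*

*Proof.* The variables $Y=X-\chi_\tau g$ and $U=V-\dot\chi_\tau g$ satisfy $\dot Y=U$ and

$$\dot U=-\Psi(Y+\chi_\tau g)U-F(Y+\chi_\tau g)+\dot\chi_\tau\big(h-\Psi(Y+\chi_\tau g)g\big).$$

Since $\int_0^\tau\dot\chi_\tau\,dt=1$, they are bounded independently of $\tau$. Thus $Y_t=X_0+O(\tau)$. Integrating the equation for $U$ with the substitution $s=\chi_\tau(t)$ gives the estimate. The remaining claims follow from the formula for $J$. ∎

## 4 A switched port-Hamiltonian feedback

We now combine the two maneuvers with a local controller. That controller cancels the collective response of the group, so that each particle behaves like a test particle.

**Theorem 4.1 (Global stabilization with boundedly many actuators).** *Assume (A2) and let $0<\omega<\omega_*$. In Example 2.1, and in Example 2.2 for large $N$, there are $m$ actuators and a switched feedback such that, for every $r>0$,*

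$$\|Z_t-\hat Z\|_\infty\le C(r)e^{-\omega t}\|Z_0-\hat Z\|_\infty\quad\text{whenever }\|Z_0-\hat Z\|_\infty\le r .$$

*Both $m$ and $C(r)$ are uniform.*

*Proof.* Round $\hat X$ to a fine grid and call the result $\tilde X$. Define

$$T_1Y=\int D^2\mathcal V(\tilde X-\tilde X')Y'\,d\mu_0,\qquad T_2V=\int\psi(\tilde X-\tilde X')V'\,d\mu_0 .$$

Both operators take values in the space of functions of $\tilde X$, whose dimension is uniformly bounded. Write $z=(Y,V)=Z-\hat Z$ and consider the holding feedback

$$\mathbb Bu=\nabla\mathbb V(\hat X)-T_1Y-T_2V. \tag{6}$$

Given $\varepsilon>0$, we can choose a uniform mesh size and a uniform $\delta>0$ such that (1) with (6) satisfies

$$\|\dot z-M(\hat X)z\|_\infty\le\varepsilon\|z\|_\infty\quad\text{for }\|z\|_\infty\le\delta .$$

For $\omega<\omega'<\omega_*$, compactness gives $|e^{tM(\hat X)}|\le Ce^{-\omega't}$ with uniform $C$. For small $\varepsilon$, Duhamel's formula then yields $\|z_t\|_\infty\le C_0e^{-\omega t}\|z_0\|_\infty$ as long as the state stays in the $\delta$-ball.

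Split the labels into a fixed number of groups of mass less than $\varepsilon_0$. Place the groups at fixed points more than $2R_0$ apart, and center. This gives a uniformly bounded dispersed $X^*$. The feedback has three modes.

1. While $\|Z-\hat Z\|_\infty<\delta$, use (6). Otherwise pass to mode 2.
2. Use (2) and $f=F(X^*)$ until $\|Z-Z^*\|_\infty\le\delta'$.
3. Use (2) and the pulse of length $\tau$, then return to mode 1.

By Lemma 3.2, there are uniform $\delta',\tau$ for which mode 3 ends within distance $\delta/(2C_0)$ of $\hat Z$. Mode 1 then lasts forever.

Mode 2 is entered only if $\|z_0\|_\infty\ge\delta/C_0$, and no later than at time $\omega^{-1}\log C_0$. By Lemmas 3.1 and 3.2, the duration and size of the excursion are bounded in terms of $r$. This proves the estimate. The only profiles used are functions of $\tilde X$, which include the constants, and $\nabla\mathbb V(\hat X),F(X^*),g,h$. ∎

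**Remark 4.2.** Outside the single pulse, the closed loop is port-Hamiltonian with the canonical interconnection. In mode 1 the potential is $\mathbb V(X)-\langle\nabla\mathbb V(\hat X),Y\rangle+\frac12\langle Y,T_1Y\rangle$. The damping is $\Psi(X)+T_2$, which is close to multiplication by $a(\hat X)\ge\underline\psi$. Mode 2 adds a constant force, together with a spring and a damper for the center of mass.

## 5 Steering with $d+5$ actuators

The number of actuators in Theorem 4.1 depends on the target. To remove this dependence, we cancel all slow modes before the group arrives. In a dispersed state, clusters can be tuned to different frequencies, so that one input controls all of them.

We work in Example 2.1 and assume (A2), (A3) and $0<\omega<\omega_*$. To pass to $N$ particles later, we allow *perturbed data* $\pi=(\rho,\check X)$ close to $\pi_0=(1,\hat X)$ in the supremum norm. This means that $\mu_0$ is replaced by the probability measure $\rho\mu_0$ and the target by $\check Z=(\check X,0)$.

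Since $\Psi$ and $F$ ignore constants, all these centered systems evolve on the same space $Q_0^2\cong(Q/\mathbb R^d)^2$. Their vector fields, the first derivatives of these fields, and the maps $J$ depend continuously on $\pi$, uniformly on bounded sets.

**Lemma 5.1 (Landing set).** *There is a finite-rank projection $\Pi$ on $Q_0^2$, continuous for $\|\cdot\|$, with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for all $\pi$ within distance $\delta$ of $\pi_0$, there is a continuous map*

$$\Theta\colon\{y\in\ker\Pi:\|y\|_\infty\le\delta\}\to\operatorname{ran}\Pi,\qquad\|\Theta(y)\|_\infty\le\varepsilon\|y\|_\infty .$$

*The solution with $f=F(\check X)$ starting from $\check Z+y+\Theta(y)$ satisfies $\|Z_t-\check Z\|_\infty\le e^{-\omega t}$.*

*Proof.* For $\pi=\pi_0$, the linearization of (3) at $\hat Z$ is $\mathcal A=\mathcal M+\mathcal K$. Here $\mathcal M$ is multiplication by $M(\hat X)$ and

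$$\mathcal K(Y,V)=\Big(0,\int\big[K(\hat X-\hat X')Y'+\psi(\hat X-\hat X')V'\big]\,d\mu_0\Big).$$

These formulas define $\mathcal A$ on both $E^2$ and $Q^2$, and $\mathcal A$ commutes with centering. By the Arzelà–Ascoli theorem, $\mathcal K\colon E^2\to Q^2$ is compact. The operator $\lambda-\mathcal M$ is invertible on both spaces when $\operatorname{Re}\lambda>-\omega_*$. By the analytic Fredholm theorem, the spectrum of $\mathcal A$ in this half-plane consists of isolated eigenvalues of finite algebraic multiplicity.

Choose $\omega_1\in(\omega,\omega_*)$ such that the line $\operatorname{Re}\lambda=-\omega_1$ avoids the spectrum on both spaces. The Riesz projection for the spectrum to its right has finite rank and is given by the same contour integral on both spaces. Let $\Pi$ be its restriction to $Q_0^2$. For some $\beta>0$ and all $t\ge0$, the operator norms on $Q_0^2$ satisfy

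$$\|e^{t\mathcal A}(I-\Pi)\|\le Ce^{-(\omega_1+\beta)t},\qquad\|e^{-t\mathcal A}\Pi\|\le Ce^{(\omega_1-\beta)t}.$$

For perturbed data, $z=Z-\check Z$ solves $\dot z=\mathcal Az+\mathcal N(z)$ with $\mathcal N(0)=0$. The Lipschitz constant $L$ of $\mathcal N$ on the ball of radius $\delta_1\le1$ tends to zero as $\delta_1\to0$ and $\pi\to\pi_0$. Consider the Lyapunov–Perron equation

$$z_t=e^{t\mathcal A}y+\int_0^te^{(t-s)\mathcal A}(I-\Pi)\mathcal N(z_s)\,ds-\int_t^\infty e^{(t-s)\mathcal A}\Pi\mathcal N(z_s)\,ds .$$

If $2CL/\beta\le\frac12$ and $2C\|y\|_\infty\le\delta_1$, the right side is a contraction of the set $\{\sup_te^{\omega_1t}\|z_t\|_\infty\le\delta_1\}$. Its fixed point solves the differential equation, depends continuously on $y$, and has weighted norm at most $2C\|y\|_\infty$. Set $\Theta(y)=\Pi z_0$. Then $\|\Theta(y)\|_\infty\le2C^2L\beta^{-1}\|y\|_\infty$, and it suffices to make $L$ small. ∎

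**Lemma 5.2 (Clusters with distinct frequencies).** *For every $k$ there is a finitely supported, centered, dispersed law $\mu^*$ having atoms $x_1,\dots,x_k$, among others, such that the polynomials*

$$p_j(\lambda)=\det\int P_{x_j-y}(\lambda)\,d\mu^*(y),\qquad j=1,\dots,k,$$

*are pairwise coprime.*

*Proof.* For each root $\lambda_l$ of $\det P_\infty$, use (A3) to choose $z_l$ with $\det P_{z_l}(\lambda_l)\ne0$. On the simplex of probability vectors $\nu$, none of the polynomials $\nu\mapsto\det\sum_i\nu_iP_{z_i}(\lambda_l)$ vanishes identically. Hence $\det\sum_i\nu_iP_{z_i}$ is coprime to $\det P_\infty$ for some $\nu$.

Take more than $\max\{k,1/\varepsilon_0\}$ points $x_j$, very far apart, and put $S_j=\{x_j\}\cup\{x_j-z_l\}_l$. Consider probability measures on $\bigcup_jS_j$. For $i\ne j$, the resultant of the monic polynomials $p_i,p_j$ is a polynomial in the weights.

This resultant is not identically zero. Indeed, if we put the weights $\nu_l$ at the points $x_j-z_l$, then $p_j=\det\sum_l\nu_lP_{z_l}$, while $p_i$ is as close to $\det P_\infty$ as we wish. So all the resultants are nonzero on a dense set of weights.

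Choose such weights, all positive, giving each $S_j$ mass less than $\varepsilon_0$. A ball of radius $R_0$ meets at most one $S_j$, so the law is dispersed. Finally, translate it to have mean zero. ∎

**Proposition 5.3 (One actuator reaches all slow modes).** *There are simple functions $X^*,b\in Q_0$, with $X^*$ dispersed, and a linear map $c\mapsto u_c$ from $\operatorname{ran}\Pi$ to $C([0,1])$ with the following property. Let $\Phi_c$ be the time-one map of (3) with $f=F(X^*)+u_cb$. Then, for $\pi=\pi_0$,*

$$J(\Phi_c(Z^*))-\hat Z=\Lambda c+o(\|c\|_\infty),\qquad\Pi\Lambda c=c, \tag{7}$$

*where $\Lambda$ is linear.*

*Proof.* Since $\Pi$ is continuous for $\|\cdot\|$, there is a finite-dimensional space $\mathcal F\subset E$ of mean-zero functions such that every linear functional $\ell$ on $\operatorname{ran}\Pi$ satisfies

$$\ell(\Pi(Y,V))=\langle p,Y\rangle+\langle q,V\rangle\quad\text{for some }p,q\in\mathcal F. \tag{8}$$

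Apply Lemma 5.2 with $k=\dim\mathcal F$. Lyapunov's convexity theorem states that an atomless finite-dimensional vector measure has convex range. Applying it repeatedly, we find a partition $(\Omega_y)_{y\in\operatorname{supp}\mu^*}$ with $\mu_0(\Omega_y)=\mu^*(\{y\})$ and

$$\int_{\Omega_y}\xi\,d\mu_0=0,\qquad\int_{\Omega_y}|\xi|^2\,d\mu_0=\mu^*(\{y\})\|\xi\|^2\qquad(\xi\in\mathcal F).$$

Set $X^*=y$ on $\Omega_y$.

We construct $\beta_1,\dots,\beta_k$ inductively. Pick $0\ne\xi\in\mathcal F$ orthogonal to $\beta_1,\dots,\beta_{j-1}$. The symmetric matrix $K*\mu^*(x_j)$ has an eigenvector $e_j$, with eigenvalue $\alpha_j$, such that $\xi\cdot e_j\not\equiv0$ on $\Omega_{x_j}$. On $\Omega_{x_j}$, let $\varphi_j$ equal $\operatorname{sign}(\xi\cdot e_j)$ minus its average over that set, and let $\varphi_j=0$ elsewhere. Then $\beta_j=\varphi_je_j$ satisfies

$$\langle\xi,\beta_j\rangle=\int_{\Omega_{x_j}}|\xi\cdot e_j|\,d\mu_0>0 .$$

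After $k$ steps, no nonzero element of $\mathcal F$ is orthogonal to $\mathcal Z=\operatorname{span}\{\beta_1,\dots,\beta_k\}$. Put $b=\sum_j\beta_j$.

Each $\beta_j$ has mean zero and is supported in one level set of $X^*$. Therefore

$$DF(X^*)\beta_j=\alpha_j\beta_j,\qquad\Psi(X^*)\beta_j=a_j\beta_j,\qquad a_j=\psi*\mu^*(x_j).$$

The linearization at $Z^*$ with actuator $b$ thus leaves $\mathcal Z^2$ invariant. For $Y=\sum_jy_j\beta_j$ it reads

$$\ddot y_j+a_j\dot y_j+\alpha_jy_j=u,\qquad j=1,\dots,k .$$

The polynomial $\lambda^2+a_j\lambda+\alpha_j$ divides $p_j$, so these oscillators have pairwise disjoint spectra. By the Hautus test, every point of $\mathcal Z^2$ is reachable from zero in time one with a continuous input.

It remains to show that $\Pi DJ(Z^*)$ maps $\mathcal Z^2$ onto $\operatorname{ran}\Pi$. If $\ell$ annihilates the image, then (5) and (8) give

$$\langle p,Y\rangle+\langle q,V+SY\rangle=0\qquad(Y,V\in\mathcal Z).$$

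Taking $Y=0$ gives $q=0$, and then $p=0$. Hence $\ell=0$.

Choose $c\mapsto u_c$ as a linear right inverse of the resulting map from inputs to $\operatorname{ran}\Pi$. Differentiable dependence on parameters gives (7). ∎

**Theorem 5.4 (Steering with $d+5$ actuators).** *Assume (A2) and (A3), and let $0<\omega<\omega_*$. In Example 2.1, and in Example 2.2 for large $N$, there are $d+5$ uniformly bounded actuators with the following property. For every $r>0$ there is a uniform $C(r)$ such that each $Z_0$ with $\|Z_0-\hat Z\|_\infty\le r$ admits an input satisfying*

$$|u(t)|\le C(r),\qquad\|Z_t-\hat Z\|_\infty\le C(r)e^{-\omega t}\qquad(t\ge0).$$

*Proof.* **The mean-field system and its perturbations.** Fix $X^*,b,u_c,\Lambda$ from Proposition 5.3. For $\pi$ near $\pi_0$, the configuration $X^*$ remains dispersed. Besides the $d$ constants, we use the five actuators

$$F(X^*),\quad b,\quad g,\quad h,\quad F(\check X),$$

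where $F,g,h$ are formed with the data $\pi$.

Put $\kappa=1+\|\Pi\|$ and $\kappa'=\kappa(\|\Lambda\|+1)$. Take $\delta$ from Lemma 5.1 with $\varepsilon=1/(2\kappa')$. Fix $r_0\in(0,\delta/\kappa']$ such that the remainder in (7) is at most $r_0/(4\kappa)$ on the ball $D=\{c\in\operatorname{ran}\Pi:\|c\|_\infty\le r_0\}$.

By Lemma 3.2 and continuous dependence, there are $\tau,\delta'>0$, with $\delta'\le\delta$, such that the following holds. If $Z$ and $\pi$ are within distance $\delta'$ of $Z^*$ and $\pi_0$, then $\mathcal E(c)=J_\tau(\Phi_c(Z))-\check Z$ satisfies

$$\|\mathcal E(c)-\Lambda c\|_\infty\le r_0/(2\kappa)\qquad(c\in D).$$

Consequently $\|c-\Pi\mathcal E(c)\|_\infty\le r_0/2$ and $\|(I-\Pi)\mathcal E(c)\|_\infty\le\kappa'r_0\le\delta$. The continuous map

$$c\mapsto c-\Pi\mathcal E(c)+\Theta\big((I-\Pi)\mathcal E(c)\big)$$

therefore sends $D$ into itself. By Brouwer's theorem it has a fixed point $c$. For this $c$ we have $\mathcal E(c)=y+\Theta(y)$ with $y=(I-\Pi)\mathcal E(c)$.

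The input now consists of four phases, with (2) imposed throughout.

1. Apply $F(X^*)$ until the state is within distance $\delta'$ of $Z^*$.
2. Apply $F(X^*)+u_cb$ for one unit of time.
3. Apply the pulse of length $\tau$.
4. Apply $F(\check X)$ forever.

Lemma 3.1 bounds the duration and size of the first phase in terms of $r$. Lemma 5.1 gives the decay in the last phase. All bounds are independent of $\pi$ within distance $\delta'$ of $\pi_0$.

**$N$ particles.** Partition a neighborhood of $\operatorname{supp}\hat\mu$ into finitely many sets $O$ of diameter less than $\delta'$, with $\hat\mu(O)>0$ and $\hat\mu(\partial O)=0$. To do so, take a fine grid with null boundaries, keep the cubes whose closures meet the support, and merge each null cube with a neighbor of positive mass. For large $N$, every $\hat x_i^N$ lies in one of the sets $O$, and the fraction lying in $O$ tends to $\hat\mu(O)$.

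Divide each $\hat X^{-1}(O)$ into the finitely many level sets $G$ of $(X^*,b)$ that have positive mass. Distribute the particles with targets in $O$ among these sets, in numbers $N_G$ with $N_G/N\to\mu_0(G)$. Put $\rho=N_G/(N\mu_0(G))$ on $G$. Cut $G$ into $N_G$ cells of equal mass, one per particle, and let $\check X=\hat x_i^N$ on the cell of particle $i$.

For large $N$, the data $\pi=(\rho,\check X)$ are within distance $\delta'$ of $\pi_0$. Each cell has $\rho\mu_0$-mass $1/N$. The cellwise constant functions therefore form an invariant copy of the $N$-particle system, and they include all the actuators. The first part applies. ∎

**Remark 5.5.** The input in Theorem 5.4 makes an excursion even from states near the target, so no Lyapunov stability is claimed there. If $B$ is a multiple of $I$, at least $d$ actuators are necessary, because $\ddot{\overline X}=-B\overline X+\sum_iu_i\overline{b_i}$ has no damping. We do not claim that the number five is optimal.

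## 6 A lower bound on the number of actuators

In this section only (A1) is assumed, and the actuators are arbitrary. Fix $\omega\ge0$ with $\omega>\omega_*$.

A linearization argument cannot prove the lower bound, since Theorem 5.4 shows that nonlinear excursions can cancel modes that the actuators need not reach near the target. We count instead how many essentially different things the inputs can do.

Suppose that $\Omega$ is divided into $N$ cells of equal mass. In Example 2.2 the cells are the particles, and in Example 2.1 any $N$ is possible. Let $\zeta\in Q^2$ be constant on the cells, with independent values uniformly distributed in the ball of radius $r$ in $\mathbb R^{2d}$.

**Proposition 6.1 (Entropy estimate).** *There is a uniform $\delta_0>0$ with the following property. For all $n\in\mathbb N$ and $r>0$ there are uniform constants $T\in\mathbb N$ with $T>n$, and $\eta,C>0$, all independent of $m$ and of the actuators. Let $\mathcal S_n$ be the set of initial states of solutions of (1), for any input, that satisfy*

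$$\|Z_0-\hat Z\|_\infty\le n,\qquad\int_0^n\|Z_t-\hat Z\|^2dt\le n,\qquad\int_n^{T+1}e^{2\omega(t-n)}\|Z_t-\hat Z\|^2dt\le\delta_0 . \tag{9}$$

*Then, for every $Z^\circ\in Q^2$,*

$$\mathbb P\big(\operatorname{dist}_\infty(Z^\circ+\zeta,\mathcal S_n)<\eta\big)\le e^{C(m+1)-N}.$$

*Proof outline.* Up to a small error on $[0,T]$, the inputs and the mean field produce only $e^{C(m+1)}$ different environments for the particles. In each environment, a positive fraction of the particles must start in sets whose volume is exponentially small in $T$. Random initial states are exponentially unlikely to do so. The complete proof is in Appendix A.

**Theorem 6.2 (Beyond the test particle rate).** *Let $\omega\ge0$ and $\omega>\omega_*$.*

*(i) In Example 2.1, fix any finite family of actuators. The set of $Z_0$ that admit an input with $\mathcal J_\omega(Z_0,u)<\infty$ is meager in $Q^2$.*

*(ii) In Example 2.2, for all $r,C_0>0$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. If, for some $m$ actuators, every $Z_0$ with $\|Z_0-\hat Z\|_\infty\le r$ admits an input with $\mathcal J_\omega(Z_0,u)\le C_0$, then $m\ge cN$.*

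*Proof.* (i) Let $\mathcal S_n^\infty$ be defined by (9) with $T=\infty$. It is contained in $\mathcal S_n$ for every $r$. Each state of finite cost belongs to some $\mathcal S_n^\infty$.

Given $Z^\circ$ and $r$, choose $N>C(m+1)$ in Proposition 6.1. Then some point within distance $r$ of $Z^\circ$ has distance at least $\eta$ from $\mathcal S_n^\infty$. Thus $\mathcal S_n^\infty$ is nowhere dense.

(ii) Write $T(n)$ for the time in Proposition 6.1. Choose integers $n_1\ge\max\{r,C_0\}$ and $k>C_0/\delta_0$, and put $n_{j+1}=T(n_j)+1$. The windows $[n_j,n_{j+1}]$ do not overlap, so each solution in the hypothesis satisfies (9) for one of $n_1,\dots,n_k$.

Hence $\hat Z+\zeta$ always lies in $\bigcup_{j\le k}\mathcal S_{n_j}$. This gives $1\le ke^{C(m+1)-N}$, where $C$ is the largest of the $k$ constants. The claim follows. ∎

## 7 Application to the Cucker–Smale model

The preceding results determine the order of the number of actuators at every nonnegative rate other than $\omega_*$.

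**Theorem 7.1 (Actuator dichotomy).** *Assume (A1) and (A2).*

*(i) In Example 2.1, there are finitely many actuators that can steer every $Z_0\in Q^2$ to $\hat Z$ exponentially fast in $E^2$ if and only if*

$$B+(D^2\mathcal V*\hat\mu)(x)\ \text{ is positive definite for all }x\in\operatorname{supp}\hat\mu .$$

*In this case, $\omega_*$ is the supremum of the rates attainable for all initial states with finitely many actuators. Under (A3), each smaller positive rate is attained with $d+5$ actuators.*

*(ii) In Example 2.2, let $0\le\omega<\omega_*$. Then Control problem 2.4 is solvable with a bounded number of actuators, and with $d+5$ under (A3).*

*(iii) In Example 2.2, let $\omega\ge0$ and $\omega>\omega_*$. Then Control problem 2.4 is solvable with $dN$ actuators, and every solution with $m_N$ actuators has $\liminf_{N\to\infty}m_N/N>0$.*

*Proof.* The positive statements in (i) and (ii) follow from Theorems 4.1 and 5.4. For (ii), apply them at a rate between $\omega$ and $\omega_*$.

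Theorem 6.2(i) and Baire's theorem exclude rates above $\omega_*$. If $\omega_*\le0$, apply Theorem 6.2(i) with $\omega=1/j$ for all $j\in\mathbb N$. The states that can be steered at any positive rate then form a meager set.

In (iii), $dN$ actuators can impose any linear dynamics on each particle. The lower bound is Theorem 6.2(ii). ∎

**Example 7.2 (Regularized Morse potential).** Let $\psi=1$, let $B$ be a positive multiple of $I$, and take the potential used in [2],

$$\mathcal V(z)=C_re^{-|z|^2/\ell_r}-C_ae^{-|z|^2/\ell_a}.$$

Then (A1) and (A2) hold. If $C_r/\ell_r\ne C_a/\ell_a$, the polynomials $\det P_0$ and $\det P_\infty$ are coprime, which gives (A3). No smallness of the interaction is needed.

**Example 7.3 (Both alternatives occur).** Let $d=1$, $\psi=B=1$ and $\mathcal V(z)=qe^{-z^2/2}$ with $q\neq0$. Let the target consist of two equal clusters at distance $\sqrt3$. On its support, $A=1-\frac q2(1-2e^{-3/2})$.

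For $q=-3$ we have $K(\sqrt3)<0$, so the distance between the clusters is unstable. Nevertheless $\omega_*=\frac12$, and six actuators attain any given rate below $\frac12$. For $q=4$ we have $A<0$. Even a uniformly bounded unweighted cost $\mathcal J_0$ then requires at least $cN$ actuators.

**Remark 7.4.** The endpoint $\omega=\omega_*$ is not decided here. For $\omega_*<0$, we also do not exclude convergence so slow that $\mathcal J_0$ is infinite.

## Appendix A. Proof of Proposition 6.1

All constants below are uniform and independent of $m$ and of the actuators. Constants $C_n$ may depend on $n$, and constants $C_T$ on $n$ and $T$. We choose the parameters in the order $\delta$, $T$, $\eta$.

**Step 1: An invariant cone.** Choose $x_0\in\operatorname{supp}\hat\mu$ such that $M_0=M(x_0)$ has spectral abscissa $-\omega_*$. Let $L_+\neq\{0\}$ be the real spectral subspace for the eigenvalues with real part $-\omega_*$, and let $L_-$ be the complementary one. In suitable norms, $e^{M_0}$ multiplies lengths by at least $\alpha$ on $L_+$ and by at most $\beta$ on $L_-$, where $\alpha>\max\{\beta,e^{-\omega}\}$.

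Suppose that

$$|\dot w-M_0w|\le\kappa(t)|w|,\qquad\int_j^{j+1}\kappa\,dt\le\varepsilon_1\quad\text{for all integers }j\text{ considered}. \tag{10}$$

Gronwall's inequality gives $|w_{j+1}-e^{M_0}w_j|\le C\varepsilon_1|w_j|$. For small $\varepsilon_1$, the cone $|w^-|\le|w^+|$ is therefore preserved at integer times. Inside it, $|w^+|$ is multiplied at each step by at least $\alpha-C\varepsilon_1=:e^{-\omega'}$, where $\omega'<\omega$. Thus

$$w_n\in L_+\quad\Longrightarrow\quad|w_{n+j}|\ge c\,e^{-\omega'j}|w_n| . \tag{11}$$

The set $\Omega_0$ of labels with $|M(\hat X)-M_0|\le\varepsilon_1/2$ has mass at least $4\theta$ for some uniform $\theta>0$. Put $\delta_0=\theta\delta^2/2$, where $\delta\in(0,1]$ will be fixed in Step 4.

Let $Z$ satisfy (9). Call $\sigma\in\Omega_0$ *good for $Z$* if

$$\int_0^n|Z_t(\sigma)-\hat Z(\sigma)|^2dt\le\frac{2n}\theta,\qquad\int_n^{T+1}e^{2\omega(t-n)}|Z_t(\sigma)-\hat Z(\sigma)|^2dt\le\delta^2 .$$

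By Chebyshev's inequality, the remaining labels of $\Omega_0$ have mass at most $\theta$. The inequality $|f(t)|\le\int_t^{t+1}(|f|+|\dot f|)$ gives, for good $\sigma$ and $n\le t\le T$,

$$|X_t(\sigma)-\hat X(\sigma)|\le2\delta e^{-\omega(t-n)},\qquad\|X_t-\hat X\|\le2\delta . \tag{12}$$

The position paths of good labels lie in a closed ball $\mathcal P\subset H^1(0,T;\mathbb R^d)$ of radius $C_T$. This ball is compact for the supremum norm.

**Step 2: Counting environments.** Define

$$G_t(x,v)=\int\big[\psi(x-X_t')(V_t'-v)-\nabla\mathcal V(x-X_t')\big]d\mu_0-Bx,\qquad s_t=\int_0^t(t-\tau)\,\mathbb Bu(\tau)\,d\tau .$$

Then $\ddot X=G_t(X,V)+\ddot s$. The field $G_t$ is affine in $v$ with slope $-a_t(x)$, where $a_t(x)=\int\psi(x-X_t')\,d\mu_0$. Moreover,

$$|G_t(x,v)|\le C(|x|+|v|+\|Z_t\|),\qquad|D_xG_t(x,v)|\le C(1+|v|+\|V_t\|). \tag{13}$$

For $x\in\mathcal P$ we have $|\frac d{dt}a_t(x_t)|\le C(|\dot x_t|+\|V_t\|)$. Integration by parts yields, for absolutely continuous $f$,

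$$\Big|\int_0^ta_\tau(x_\tau)\dot f_\tau\,d\tau\Big|\le C_T\sup_{[0,T]}|f|\qquad(t\le T). \tag{14}$$

We claim that, for each $\eta\in(0,1]$, the solutions satisfying (9) split into at most $e^{C_{T,\eta}(m+1)}$ classes such that any two members $Z,\tilde Z$ of a class satisfy:

- **(a)** $\sup_{t\le T}|s_t(\sigma)-\tilde s_t(\sigma)|\le\eta$ outside a set of labels of mass at most $\theta$;
- **(b)** $\big|\int_0^t(G_\tau-\tilde G_\tau)(x_\tau,\dot x_\tau)\,d\tau\big|\le\eta$ for all $t\le T$ and $x\in\mathcal P$.

For (a), the identity $\dot s_t=V_t-V_0-\int_0^tG_\tau(Z_\tau)\,d\tau$ bounds $s$ by $C_T$ in $H^1(0,T;E)$. Averaging $s$ over $k$ equal time intervals changes it by at most $C_T/k$ in $L^2(0,T;E)$. The averages lie in a ball of radius $C_T$ in a space of dimension at most $km$, because $s_t\in\operatorname{ran}\mathbb B$.

Hence, at any fixed precision, the paths $s$ have a net in $L^2(0,T;E)$ whose size is at most exponential in $m$. Now use $\sup|f|^2\le2\|f\|_{L^2}\|\dot f\|_{L^2}$ for $f(0)=0$. Integrating over the labels and applying the Cauchy–Schwarz and Chebyshev inequalities gives (a).

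For (b), consider the functions $(t,x)\mapsto\int_0^tG_\tau(x_\tau,\dot x_\tau)\,d\tau$ on the compact space $[0,T]\times\mathcal P$. By (13) and (14), they are bounded, $\frac12$-Hölder in $t$ and Lipschitz in $x$, all with constants $C_T$. The Arzelà–Ascoli theorem gives a finite net whose size is independent of $m$. This proves the claim.

**Step 3: Comparison within a class.** Fix a reference solution $Z$ in a class and a label $\sigma$ that is good for $Z$. Write $z_t=(x_t,v_t)=Z_t(\sigma)$. Let $\phi_t=(\phi_t^1,\phi_t^2)$ be the flow, starting at time zero, of

$$\dot w=\mathcal G_t(w):=\big(w^2,\ G_t(z_t+w)-G_t(z_t)\big),\qquad w=(w^1,w^2)\in\mathbb R^{2d}.$$

With $\ell(t)=C(1+|v_t|+\|V_t\|)$, we have

$$|\mathcal G_t(w)|\le\ell(t)|w|,\qquad|D\mathcal G_t(w)|\le\ell(t)+C|w| . \tag{15}$$

In particular, $\phi_n$ is bi-Lipschitz on $\{|w|\le2n+1\}$ with constant $C_n$. Define

$$\Gamma(\sigma)=z_0+\big\{w:|w|\le2n+1,\ \ |\phi_t^1(w)|\le5\delta e^{-\omega(t-n)}\text{ for }n\le t\le T\big\}.$$

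Put $\Gamma(\sigma)=\emptyset$ if $\sigma$ is not good for $Z$. The set $\{(\sigma,z):z\in\Gamma(\sigma)\}$ is measurable, by continuous dependence of the flow on the reference path.

Let $\tilde Z$ belong to the same class. The labels that are good for both solutions and satisfy (a) have mass at least $\theta$. For such a label, put $f=\tilde s(\sigma)-s(\sigma)$ and $w=\tilde z-z-(0,\dot f)$. Then $w_0=\tilde z_0-z_0$ and

$$\dot w=\mathcal G_t(w)+\big(\dot f,\ (\tilde G_t-G_t)(\tilde z)-a_t(\tilde x)\dot f\big).$$

By (a), (b) and (14), the primitive of the last term is bounded by $C_T\eta$. The first bound in (15) shows that $|w_t|\le C_T$. The second bound and Gronwall's inequality then give

$$|w_t-\phi_t(w')|\le C_T\eta\qquad(t\le T,\ |w'-w_0|\le\eta).$$

Once $T$ is fixed, choose $\eta$ with $C_T\eta\le\delta e^{-\omega(T-n)}$. Since $w^1=\tilde x-x$, estimate (12) implies that

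$$\Gamma(\sigma)\text{ contains the }\eta\text{-ball around }\tilde Z_0(\sigma)\text{ for a set of labels of mass at least }\theta. \tag{16}$$

**Step 4: The sets $\Gamma(\sigma)$ have small volume.** Let $z_0+w\in\Gamma(\sigma)$ and $n\le t\le T-1$. The norm of $\ell$ in $L^2(t,t+1)$ is bounded independently of $n$, $T$ and $\delta$. By (15), $|\phi_{t+\tau}(w)-\phi_t(w)|\le C\sqrt\tau\,|\phi_t(w)|$ for $0\le\tau\le1$. Hence

$$\phi_{t+\tau}^1(w)-\phi_t^1(w)=\tau\phi_t^2(w)+O\big(\tau^{3/2}|\phi_t(w)|\big).$$

A fixed small $\tau$ turns the position bound defining $\Gamma(\sigma)$ into

$$|\phi_t(w)|\le C\delta e^{-\omega(t-n)}\qquad(n\le t\le T-1). \tag{17}$$

For these times and $|w|\le C\delta$, estimate (12) and (A1) give

$$|D\mathcal G_t(w)-M_0|\le\varepsilon_1/2+o(1)+C(|v_t|+\|V_t\|),$$

where $o(1)\to0$ as $\delta\to0$, independently of $n$ and $T$. The last term has integral at most $C\delta$ over unit intervals. We now fix $\delta$ so small that the difference of any two trajectories obeying (17) satisfies (10).

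Suppose that two points of $\phi_n(\Gamma(\sigma)-z_0)$ differ by a vector in $L_+$. By (11) and (17), applied at time $T-1$, their distance is at most $Ce^{-(\omega-\omega')(T-n)}$. This bounds the diameter of every section of that bounded set parallel to $L_+$. Fubini's theorem and the Lipschitz bound for $\phi_n^{-1}$ yield

$$\operatorname{vol}\Gamma(\sigma)\le C_ne^{-(\omega-\omega')T}. \tag{18}$$

**Step 5: Random initial states.** Let $p\in(0,1)$ satisfy $2p^\theta=e^{-1}$. By (18), we can fix $T$ so that $\operatorname{vol}\Gamma(\sigma)$ is at most $p$ times the volume of the ball of radius $r$. Then fix $\eta$ as in Step 3.

For a given class, let $\xi_i\in[0,1]$ be the fraction of the $i$-th cell on which $Z^\circ(\sigma)+\zeta(\sigma)\in\Gamma(\sigma)$. These random variables are independent, and $\mathbb E\xi_i\le p$ by Fubini's theorem. By convexity, $p^{-\xi_i}\le1+\xi_i/p$. Markov's inequality gives

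$$\mathbb P\Big(\sum_i\xi_i\ge\theta N\Big)\le p^{\theta N}\prod_i\mathbb E\,p^{-\xi_i}\le(2p^\theta)^N=e^{-N}.$$

By (16), this event occurs whenever $Z^\circ+\zeta$ is within distance $\eta$ of the initial state of a member of the class. Summing over the at most $e^{C_{T,\eta}(m+1)}$ classes proves the proposition. ∎
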